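\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tf}{\tau^{\mathrm f}}
\newcommand{\tb}{\tau^{\mathrm b}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}

\begin{document}

\begin{frontmatter}

\title{Exact global delay margin of primal-dual dynamics\\
for strongly concave programs with affine constraints}
\author{Claude}
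\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much feedback delay the projected primal-dual
dynamics tolerates when the objective is strongly concave and the
constraints are affine. The objective is split among agents, each with
its own constant round-trip delay and an unmodeled averaging filter. We
assume that every agent's time constant is the same multiple of a bound
on its total delay, which can always be arranged when the primal gains
are equal. We prove that every solution converges to a primal-dual
optimizer if a loop gain lies below the stability limit of one scalar
linear delay equation. This limit cannot be raised. For a common delay
bound and any given nonnegative constraint matrix, the condition is
necessary and sufficient for convergence on the whole class of problems
and delays. For the dual gradient dynamics, the constant $\pi/2$ of
linearized congestion control theory becomes a global guarantee on
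arbitrary networks, provided the slope bound on demand holds globally.
The proof pairs the dual equation with a fractional derivative of the
multipliers.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The primal-dual dynamics of~\cite{AHU,Kose} solves a constrained concave
program by gradient ascent in the decision variables and projected
gradient descent in the multipliers. It is a basic model of congestion
control and of other resource allocation schemes in networks~\cite{FP}.
Cherukuri, Mallada, and Cort\'es~\cite{CMC} gave a rigorous proof that,
despite the discontinuous projection, every solution converges to an
optimizer. They left open the robustness of this property to unmodeled
dynamics, disturbances, and noise. Disturbances were taken up
in~\cite{CMLC}. We address the unmodeled effect that no network can
avoid: decisions and prices reach their destinations late.

The linearized theory of this problem is sharp. Following Johari and
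Tan~\cite{JT}, see also~\cite{Mas}, Vinnicombe~\cite{Vin} reduced local
stability with heterogeneous delays to a scalar Nyquist test. This gives
the constant $\pi/2$ for the dual algorithm~\cite{PWDL}, and related
tests apply when both agents and prices have dynamics~\cite{Tian}.
Global results for general networks have been obtained by small-gain and
Lyapunov arguments~\cite{FAW,YDS,PJ}. They give sufficient conditions
which, to our knowledge, do not reach the Nyquist limit. The work
closest to ours in method is that of Peet and Lall~\cite{PL}, who use
integral quadratic constraints for a single link. Another option is to
redesign the algorithm for the delay~\cite{HCIL,LZSN}. The question that
remains is whether, for the unmodified dynamics, nonlinear objectives and
switching constraints can sustain oscillations at gains for which all
the linear models are stable.

We show that they cannot, in the following setting. The constraints are
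affine, and agent $k$ has a $\mu_k$-strongly concave objective, a primal
gain $1/\eps_k$, and constant round-trip delays bounded by $T_k$. The
ratio $\mu_kT_k/\eps_k$ is the same for all agents, and we write it as
$\theta\tan\theta$ with $\theta\in(0,\pi/2]$.
Theorem~\ref{th:main} states that every solution converges to a
primal-dual optimizer if
\[
  \gamma<\frac{\theta}{\sin\theta},
\]
where $\gamma$ is a squared weighted norm of the constraint matrix, with
the phases of the delays included. No rank condition, strict
complementarity, or smoothness is needed, and the ratios between the
delays are arbitrary. At equality, a quadratic problem can already
oscillate. Corollary~\ref{co:exact} shows that, for a common delay bound,
the condition is exact for each nonnegative constraint matrix. It is
exact for every constraint matrix if the delays depend only on the agent.

Our proof uses three known ideas: the multipliers of Zames and
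Falb~\cite{ZF}, their validity for gradients of convex
functions~\cite{SK}, and Vinnicombe's separation of all Nyquist loci
from the critical point by one line~\cite{Vin}. The Lyapunov function
of~\cite{CMC} pairs the dual equation with the multiplier error. We pair
it with a fractional derivative of that error. This operator respects
the projection and has the same phase at all frequencies, so it serves
agents on all time scales at once. The main step is an inequality showing
that, for the right order of derivative, a nonlinear agent is no more
destabilizing than the worst linear one.

Section~\ref{sec:prelims} collects the tools.
Section~\ref{sec:problem} sets up the delayed dynamics and computes, in
an example, the margin that no result can exceed.
Section~\ref{sec:convergence} proves that this margin is attained, and
Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelims}

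We fix notation and recall some facts on gradient systems and fractional
integrals.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix
norm, and $i$ for the imaginary unit. Complex powers use the principal
branch. The symbol $\partial$ denotes the subdifferential of a convex
function or the superdifferential of a concave one. We set
$[a]^+_\lm=a$ if $\lm>0$ and $[a]^+_0=\max\{a,0\}$. The Fourier
transform is $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$, and integrals in
time or frequency without limits are over $\real$. A function on $\real$
\emph{starts at rest} if it vanishes on a left half-line. The letter $C$
denotes constants that may depend on the data and on the solution
considered, but not on time.

\subsection{Gradient systems with inputs}

Let $\Phi$ be proper, lower semicontinuous, and convex on $\real^n$, with
$\Phi\ge\Phi(0)=0$. For $\mu>0$, $\eps\ge0$, and a continuous input $w$,
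consider
\begin{equation}\label{eq:agent}
  \eps\dot u+\mu u+\partial\Phi(u)\ni w .
\end{equation}
For $\eps=0$ this is the static relation $u=(\mu I+\partial\Phi)^{-1}w$.

\begin{proposition}\longthmtitle{Solutions and
approximation~\cite[Chapters II--III]{Brezis}}\label{pr:brezis}
If $\eps>0$, then~\eqref{eq:agent} has a unique locally absolutely
continuous solution from each point of the domain of $\Phi$, and it
remains in that domain. For $\eps\ge0$, solutions $u,u'$ with inputs
$w,w'$ satisfy, almost everywhere,
\begin{equation}\label{eq:contraction}
  \eps\tfrac{d}{dt}\norm{u-u'}\le-\mu\norm{u-u'}+\norm{w-w'},
\end{equation}
where the left side is zero if $\eps=0$. If $\Phi$ is replaced by its
Moreau envelopes, which are convex with Lipschitz gradients and have the
same minimizers, the solutions converge uniformly on compact intervals.
\end{proposition}

When $w$ starts at rest, we call the solution that starts at rest the
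\emph{response} to $w$. It depends causally on $w$.

\subsection{Fractional integrals}

Let $0<\beta<1$. For functions that start at rest, with $\eta$ locally
bounded and $v$ locally Lipschitz, define
\begin{align}
  I^\beta\eta(t)&=\frac1{\Gamma(\beta)}\int_0^\infty r^{\beta-1}\eta(t-r)\,dr,
  \notag\\
  D^\beta v(t)&=\frac{\beta}{\Gamma(1-\beta)}
  \int_0^\infty\frac{v(t)-v(t-r)}{r^{1+\beta}}\,dr .\label{eq:marchaud}
\end{align}
The following facts are standard~\cite{SKM}. Both functions are
continuous, $D^\beta v=I^{1-\beta}\dot v$, and $I^\beta D^\beta v=v$. If
$\eta$ is bounded, compactly supported, and has zero integral, then
$I^\beta\eta$ is integrable with Fourier transform
$(i\omega)^{-\beta}\hat\eta$. For $\Re z\ge0$ and $1<\beta'<2$,
\begin{equation}\label{eq:levy}
  z^\beta=C_\beta\int_0^\infty\frac{1-e^{-zr}}{r^{1+\beta}}\,dr,\qquad
  -z^{\beta'}=C_{\beta'}\int_0^\infty\frac{1-e^{-zr}-zr}{r^{1+\beta'}}\,dr,
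\end{equation}
with $C_\beta,C_{\beta'}>0$. We measure signals with the energy
\[
  \EE(\eta)=\frac{\sin(\pi\beta/2)}{2\pi}
  \int|\omega|^{1-\beta}\norm{\hat\eta(\omega)}^2d\omega .
\]
If $\eta$ is smooth and compactly supported, then
$\frac{d}{dt}I^\beta\eta=I^\beta\dot\eta$ has transform
$(i\omega)^{1-\beta}\hat\eta$, and Plancherel's theorem gives
\begin{equation}\label{eq:energy-smooth}
  \EE(\eta)=\int\eta^\top\tfrac{d}{dt}I^\beta\eta\,dt .
\end{equation}

\begin{lemma}\longthmtitle{Energy up to a finite time}\label{le:energy}
Let $v$ be locally Lipschitz and start at rest. Let $\bar\eta$ equal
$D^\beta v$ up to time $\bar t$ and vanish afterwards. Then
$\EE(\bar\eta)=\int\bar\eta^\top\dot v\,dt<\infty$.
\end{lemma}
\begin{proof}
The continuous function $\bar v=I^\beta\bar\eta$ equals $v$ up to time
$\bar t$. Afterwards it is smooth, with derivative
$O((t-\bar t)^{\beta-1})$. It is therefore locally absolutely continuous.
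For an even mollifier $\varphi$, \eqref{eq:energy-smooth} gives
$\EE(\bar\eta*\varphi)=\int(\bar\eta*\varphi*\varphi)^\top\dot{\bar v}\,dt$.
Let the support of $\varphi$ shrink. The right side tends to
$\int\bar\eta^\top\dot v\,dt$ by dominated convergence. The left side
tends to $\EE(\bar\eta)$ by Fatou's lemma and $|\hat\varphi|\le1$. \qed
\end{proof}

\section{Problem statement}\label{sec:problem}

Consider $N$ agents with decisions $x_k\in\real^{n_k}$, coupled by $m$
affine constraints,
\begin{equation}\label{eq:problem}
  \text{maximize}\quad\sum_{k=1}^Nf_k(x_k)\qquad
  \text{subject to}\quad Ax\le b .
\end{equation}
We denote by $A_{lk}\in\real^{1\times n_k}$ the block of $A$ for
constraint $l$ and agent $k$. The case $N=1$ is a general, nonseparable
objective. A \emph{primal-dual optimizer} is a pair $(x^*,\lm^*)$ with
\begin{equation}\label{eq:kkt}
  \sum_lA_{lk}^\top\lm^*_l\in\partial f_k(x_k^*),\quad
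  \sigma:=b-Ax^*\ge0,\quad\lm^*\ge0,\quad\sigma^\top\lm^*=0 .
\end{equation}
With $\eps_k\ge0$ and $\kappa_l>0$, the \emph{delayed primal-dual
dynamics} is
\begin{subequations}\label{eq:dyn}
\begin{align}
  \eps_k\dot x_k(t)&\in\partial f_k(x_k(t))
   -\sum_lA_{lk}^\top\lm_l(t-\tb_{lk}),\label{eq:dyn-x}\\
  \dot\lm_l(t)&=\kappa_l\,[y_l(t)-b_l]^+_{\lm_l(t)},\label{eq:dyn-l}\\
  y_l(t)&=\sum_kA_{lk}\int x_k(t-\tf_{lk}-a)\,H_k(da).\label{eq:dyn-y}
\end{align}
\end{subequations}
Here $\tf_{lk},\tb_{lk}\ge0$ are forward and backward delays. The
probability measure $H_k$ is an unmodeled filter between the decision of
agent $k$ and its effect. Solutions are understood in the Caratheodory
sense. Without delays and filters, \eqref{eq:dyn} is the dynamics with
gains of~\cite{CMC}. With all $\eps_k=0$, it is the continuous-time dual
algorithm of~\cite{LL}. We make three assumptions.
\begin{enumerate}
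\item[(A1)] Each $f_k:\real^{n_k}\to\real\cup\{-\infty\}$ is proper and
  upper semicontinuous, and $f_k+\frac{\mu_k}2\norm{\cdot}^2$ is concave,
  with $\mu_k>0$. A primal-dual optimizer exists.
\item[(A2)] Agent $k$ has a round-trip time $d_k$, that is,
  $\tf_{lk}+\tb_{lk}=d_k$ whenever $A_{lk}\ne0$. There is a bound $T_k>0$
  such that $H_k$ is supported on $[0,T_k-d_k]$.
\item[(A3)] The ratio $\eps_k/(\mu_kT_k)$ does not depend on $k$. We write
  it as $(\cot\theta)/\theta$, which determines $\theta\in(0,\pi/2]$.
\end{enumerate}
Assumption (A1) allows local constraints such as bounds on the rates, and
makes $x^*$ unique. The round-trip structure in (A2) is the usual one in
congestion control~\cite{JT,Vin,PWDL}. Since $\mu_k$ and $T_k$ are only
bounds, (A3) is no restriction when the $\eps_k$ are equal: take common
bounds for all agents. With individual bounds, (A3) is a tuning rule that
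each agent can apply by itself.

The \emph{loop gain} $\gamma$ is the smallest number such that
\begin{equation}\label{eq:gain}
  \sum_k\frac{T_k}{\mu_k}
  \Big\|\sum_lA_{lk}^\top e^{-i\omega\tb_{lk}}\xi_l\Big\|^2
  \le\gamma\sum_l\frac{|\xi_l|^2}{\kappa_l}
  \qquad\text{for all }\omega\in\real,\ \xi\in\mathbb C^m .
\end{equation}
If $A$ has nonnegative entries, or if $\tb_{lk}$ does not depend on $l$,
then $\gamma$ equals
\[
  \gamma_0=\big\|\diag(\kappa_l)^{1/2}\,A\,
  \diag\big((T_k/\mu_k)I_{n_k}\big)^{1/2}\big\|^2 .
\]
We seek the largest bound on $\gamma$ that guarantees convergence from
every initial condition. Quadratic problems limit this bound.

\begin{example}\longthmtitle{Oscillations at and above the Nyquist
limit}\label{ex:limit}
{\rm Let $T_k=T$ for all $k$, so that
$r=\eps_k/\mu_k=T(\cot\theta)/\theta$, and suppose that
$\gamma_0\ge\theta/\sin\theta$. Put $f_k=-\frac{\mu_k}2\norm{\cdot}^2$
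and $D=\diag(\mu_kI_{n_k})$. Let $\lm^*=(1,\dots,1)$,
$x^*=-D^{-1}A^\top\lm^*$, and $b=Ax^*$. Take $\tb_{lk}=0$, $\tf_{lk}=d$,
and no filters. While $\lm>0$, the errors $u=x-x^*$ and $v=\lm-\lm^*$
satisfy
\[
  r\dot u=-u-D^{-1}A^\top v,\qquad\dot v(t)=\diag(\kappa_l)Au(t-d).
\]
The matrix $\diag(\kappa_l)AD^{-1}A^\top$ has the eigenvalue $\gamma_0/T$,
with a real eigenvector $\xi$. There is a solution with
$v=\xi\cos\omega t$ if $i\omega(1+ir\omega)+(\gamma_0/T)e^{-i\omega d}=0$.
This holds when
\[
  \omega\sqrt{1+r^2\omega^2}=\gamma_0/T,\qquad
  \omega d=\pi/2-\arctan(r\omega).
\]
The first equation has a root $\omega\ge\theta/T$. The second then gives
$0<\omega d\le\theta$, so $d\le T$. For small $\xi$ the multipliers stay
positive. Hence (A1)--(A3) hold and~\eqref{eq:dyn} has a nonconstant
periodic solution.\hfill$\bullet$}
\end{example}

In this example the objective is quadratic, the delays are equal, and the
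projection is never active. We show next that giving up these three
features does not lower the margin.

\section{Convergence analysis of the delayed dynamics}\label{sec: convergence}
\label{sec:convergence}

We first prove an inequality for one nonlinear agent. Summing it over the
network shows that the increments of $\lm$ are square integrable. This
controls the errors that the delays introduce in the distance to an
optimizer. Throughout, (A1)--(A3) hold and $\bar T=\max_kT_k$. An
\emph{initial history} is a continuous function $(x,\lm)$ on
$[-\bar T,0]$ with $\lm\ge0$ and all $f_k(x_k(0))$ finite.

\begin{lemma}\longthmtitle{Existence and uniqueness}\label{le:existence}
Each initial history determines a unique solution of~\eqref{eq:dyn} for
$t>0$. On $[0,\infty)$, $x$ is locally bounded and $\lm$ is nonnegative
and locally Lipschitz.
\end{lemma}
\begin{proof}
Given a continuous extension of $\lm$ to $[0,t_1]$,
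Proposition~\ref{pr:brezis} determines $x$, with Lipschitz dependence in
the supremum norm. Given $x$, the solution of~\eqref{eq:dyn-l} is
$\lm_l(t)=z_l(t)+\max\{0,-\min_{0\le r\le t}z_l(r)\}$, where
$z_l(t)=\lm_l(0)+\kappa_l\int_0^t(y_l-b_l)$. The composition of the two
maps has Lipschitz constant $O(t_1)$, independently of the history. It is
a contraction for small $t_1$, and we repeat with the same step. \qed
\end{proof}

The order of the fractional derivative is chosen as follows. Write
$c=\cos\theta$ and $s=\sin\theta$, and define $\phi\in(0,\pi/2)$ and
$\beta\in(0,1)$ by
\begin{equation}\label{eq:phi}
  \tan\phi=\frac{\theta+sc}{1+c^2},\qquad\beta=\frac{2\phi}\pi .
\end{equation}
Geometrically, $\phi$ is the inclination of the critical Nyquist locus
$\omega\mapsto e^{-i\theta\omega}/(i\omega(s+ic\omega))$ as it passes
through $-1$, at $\omega=1$. Set also
\[
  \alpha=\theta/2,\qquad\psi=\phi-\alpha,\qquad B=2\sin\psi,\qquad
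  \nu=1-2\psi/\pi,
\]
and, for $\omega\ge0$,
\[
  M(\omega)=e^{-i\phi}+iBe^{-i\alpha}\omega^\nu,\qquad
  R(\omega)=s\Re M(\omega)+c\,\omega\Im M(\omega).
\]

\begin{lemma}\longthmtitle{A scalar frequency inequality}\label{le:scalar}
We have $B>0$. For all $\omega>0$ and $0\le a\le\theta\omega$,
\[
  \Xi(\omega,a):=4\omega R(\omega)\sin\phi
  -\big|M(\omega)-e^{-i(\phi+a)}\big|^2\ge0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the parameters.} In~\eqref{eq:phi} the numerator increases
with $\theta$ and the denominator decreases. Hence $\phi$ increases with
$\theta$, and $\tan\phi\le\pi/2$, so $\phi<\pi/3$. Put
$\delta=\theta-\phi$. Then~\eqref{eq:phi} gives
\begin{equation}\label{eq:tangency}
  c\sin\delta=\sin\phi-\theta\cos\phi,\qquad
  \chi:=\frac{\sin\delta}{\sin\phi}=\frac{s-\theta c}{\theta+sc}>0 .
\end{equation}
The Cusa--Huygens inequality $s/\theta\le(2+c)/3$ yields
$\chi\le2(1-c)/(3+2c)$, and therefore $1-\chi\ge(1+4c)/(3+2c)$. Since
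\begin{align*}
  (1+4c)^3&\ge27c\ge8c(1+c)(1-c)^2(3+2c),\\
  (1+4c)^2&\ge16c\ge16c(1+c)(1-c)^2,
\end{align*}
we obtain
\begin{equation}\label{eq:chi}
  (1-\chi)^3\ge2c(1+c)\chi^2,\qquad(1-\chi)^2\ge4c(1+c)\chi^2 .
\end{equation}
As $0<\chi<1$, we have $0<\delta<\phi$. Thus $\psi=(\phi-\delta)/2$ lies
in $(0,\alpha)$, which gives $B>0$ and $1/2\le\nu<1$. With
$\ell=\sin\phi/\cos\alpha$ and $Q=4c\sin\phi\cos\alpha$, the identity
$B\cos\alpha=\sin\phi-\sin\delta$ gives
\begin{equation}\label{eq:BQ}
  B=(1-\chi)\ell,\qquad Q=2c(1+c)\ell,\qquad
  4c\sin\phi\sin\delta=Q\chi\ell .
\end{equation}

\emph{Step 2: a factorization for $a=\theta\omega$.} Let $h=\omega-1\ne0$
and $y=B(\omega^\nu-1)/h$. From $1/2\le\nu<1$ we get
\begin{equation}\label{eq:y}
  \frac{B}{1+\sqrt\omega}\le y\le B,\qquad\text{and hence}\qquad
  (B-y)^2\le By\omega .
\end{equation}
Since $M(1)=e^{-i\delta}$, we have $M=e^{-i\delta}+ie^{-i\alpha}yh$ and
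$R=\sin\phi-ch\sin\delta+yh(1+ch)\cos\alpha$. Expanding,
\begin{align*}
  \Xi(\omega,\theta\omega)
  ={}&\big[4(1+h)\sin\phi\,(\sin\phi-ch\sin\delta)-2+2\cos(2\phi+\theta h)\big]\\
  &+yh\big[4(1+h)(1+ch)\sin\phi\cos\alpha-2\sin\psi
   -2\sin(\phi+\alpha+\theta h)\big]\\
  &-y^2h^2 .
\end{align*}
Both brackets vanish at $h=0$. By~\eqref{eq:tangency}, so does the
derivative of the first. Taylor's formula writes them as $h^2F(\omega)$
and $hG(\omega)$, where
\begin{align*}
  F(\omega)&=-Q\chi\ell-2\theta^2\int_0^1(1-r)\cos(2\phi+\theta hr)\,dr,\\
  G(\omega)&=4\sin\phi\cos\alpha+Q\omega
   -2\theta\int_0^1\cos(\phi+\alpha+\theta hr)\,dr .
\end{align*}
Evaluating the brackets at $h=-1$ gives $F(0)=-B^2$ and $G(0)=2B$. We must
show that $F+yG-y^2\ge0$. By~\eqref{eq:y}, a sufficient condition is
\begin{equation}\label{eq:sufficient}
  F(\omega)\ge-B^2\qquad\text{and}\qquad G(\omega)\ge2B+B\omega .
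\end{equation}
The case $\omega=1$ then follows by continuity.

\emph{Step 3: $a=\theta\omega$ and $\omega<1$.} On $[0,1]$, the argument
of the cosine in $F$ lies in $[2\psi,2\phi]\subset(0,\pi)$, so $F$ is
increasing. The argument in $G$ lies in
$[\psi,\psi+\theta]\subset[\psi,\pi-\psi]$, so
\[
  G'\ge Q+\theta^2\sin\psi\ge B(c+\theta^2/2)\ge B .
\]
This proves~\eqref{eq:sufficient}, and also $F(1)\ge-B^2$.

\emph{Step 4: $a=\theta\omega$ and $\omega>1$.} Put $t=\theta h>0$ and
$\vartheta=\phi+\alpha\in(0,\pi)$. We claim that
\[
  \int_0^1\cos(\vartheta+tr)\,dr\le\int_0^1\cos(\vartheta-\theta r)\,dr
  =\frac{\sin\alpha}{\alpha}\cos\phi .
\]
The left side is $[\cos\vartheta\sin t-\sin\vartheta(1-\cos t)]/t$. If
$\vartheta\le\pi/2$, it is at most $\cos\vartheta$, which is at most the
right side. If $\vartheta>\pi/2$, it is nonpositive for $t\le\pi$ and at
most $1/\pi$ for $t>\pi$. The right side exceeds $1/\pi$ because
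$\phi<\pi/3$. This proves the claim, which says that
\begin{equation}\label{eq:G}
  G(\omega)\ge2B+Q\omega .
\end{equation}
The integral in $F$ equals
\[
  \frac{(1-\cos t)\cos2\phi-(t-\sin t)\sin2\phi}{t^2}
  \le\tfrac12\max\{\cos2\phi,0\}.
\]
Suppose $\phi\le\pi/4$. Then $F(\omega)\ge F(1)\ge-B^2$. Also
$\theta<\pi/3$, because $\tan\phi>1$ at $\theta=\pi/3$. So $c>1/2$ and
$Q\ge B$, and~\eqref{eq:sufficient} holds.

Suppose $\phi>\pi/4$. Then $F(\omega)\ge-Q\chi\ell$. By~\eqref{eq:y}
and~\eqref{eq:G},
\[
  F+yG-y^2\ge-Q\chi\ell+\frac{B(B+Q\omega)}{2\sqrt\omega}
  \ge-Q\chi\ell+\sqrt{B^3Q}.
\]
This is nonnegative by~\eqref{eq:BQ} and the first inequality
in~\eqref{eq:chi}.

\emph{Step 5: $a<\theta\omega$.} For $\omega\le1$, the point $M(\omega)$
lies on the chord from $e^{-i\phi}$ to $e^{-i\delta}$. Its angle with
$e^{-i(\phi+a)}$ is $\arg M(\omega)+\phi+a\in[0,2\phi]$. Hence
$\Xi(\omega,a)$ is nonincreasing in $a\in[0,\theta\omega]$, and the result
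holds for $\omega\le1$.

For $\omega>1$, put $\omega_1=\max\{1,a/\theta\}\le\omega$. We already
know that $\Xi(\omega_1,a)\ge0$. It suffices to show that
$\Xi(\omega,a)/\omega$ is nondecreasing on $[1,\infty)$ for fixed $a$.
With $z=e^{-i(\phi+a)}$, the bound
$2|M-z||M'|\le|M-z|^2/\omega+\omega|M'|^2$ gives
\[
  \partial_\omega(\Xi/\omega)\ge4R'\sin\phi-|M'|^2 .
\]
For $\omega\ge1$ we have $B/(2\sqrt\omega)\le|M'|\le\ell$ and
$\Im M\ge-\sin\delta$. Moreover $R'=|M'|(1+ch)\cos\alpha+c\Im M$.
Therefore
\[
  \partial_\omega(\Xi/\omega)\ge
  |M'|\,\ell\,\big[2(1+c)(1+ch)-1\big]-Q\chi\ell .
\]
The bracket equals $1-2c^2+2c(1+c)\omega$, which is at least
$1+c(1+c)\omega\ge2\sqrt{c(1+c)\omega}$. Thus
\[
  \partial_\omega(\Xi/\omega)\ge
  \ell^2\big[(1-\chi)\sqrt{c(1+c)}-2c(1+c)\chi\big]\ge0
\]
by the second inequality in~\eqref{eq:chi}. \qed
\end{proof}

The next result is the core of the analysis. It matters that $\beta$, and
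hence $\EE$, depends only on $\theta$ and not on the time scale $T$.

\begin{lemma}\longthmtitle{Inequality for one delayed
agent}\label{le:agent}
Consider~\eqref{eq:agent} with $\eps=\mu T(\cot\theta)/\theta$, where
$T>0$. Let $\eta$ be bounded, measurable, and compactly supported, and let
$u$ be the response to $w=I^\beta\eta$. Then, for every $d\in[0,T]$,
\begin{equation}\label{eq:agent-ineq}
  \int\eta(t)^\top u(t-d)\,dt\ge
  -\frac{\sin\theta}{\theta}\,\frac T\mu\,\EE(\eta).
\end{equation}
\end{lemma}
\begin{proof}
Assume first that $\nabla\Phi$ is Lipschitz and that $\eta$ is smooth with
zero integral. Then $w$ belongs to the Sobolev space $W^{1,2}(\real)$.
By~\eqref{eq:energy-smooth}, the claim reads
\[
  \int\eta(t)^\top\Big[u(t-d)+\frac{Ts}{\mu\theta}\,\dot w(t)\Big]dt\ge0 .
\]
Measure time in units of $T/\theta$ and multiply~\eqref{eq:agent} by
$s/\mu$. This reduces the claim to the case $T=\theta$, $\mu=s$,
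$\eps=c$, in which
\[
  c\dot u+su+p=w,\qquad p=\nabla\Phi(u).
\]
By~\eqref{eq:contraction}, $u$ is square integrable. The equation then
shows that $u$, $p$, and $c\dot u$ belong to $W^{1,2}(\real)$. All the
integrals below therefore converge absolutely.

By convexity, for every $r>0$,
\[
  \int p(t)^\top(u(t)-u(t+r))\,dt
  \ge\int\big(\Phi(u(t))-\Phi(u(t+r))\big)dt=0,
\]
and $\int p^\top\dot u\,dt=0$. Define
$\mathcal M(\omega)=(-i\omega)^\beta-B(-i\omega)^{1+\theta/\pi}$.
Plancherel's theorem and~\eqref{eq:levy} with $z=-i\omega$ give
$\int\Re(\hat p^*\mathcal M\hat u)\,d\omega\ge0$. For $\omega>0$ we have
$\mathcal M(\omega)=\omega^\beta M(\omega)$, since
$\beta+\nu=1+\theta/\pi$. Substituting
$\hat p=\hat w-(s+ic\omega)\hat u$ and using symmetry in $\omega$,
\begin{equation}\label{eq:ZF}
  \int_0^\infty\omega^\beta\Re(\hat w^*M\hat u)\,d\omega
  \ge\int_0^\infty\omega^\beta R\,\norm{\hat u}^2d\omega .
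\end{equation}
Let $z(\omega)=e^{-i(\phi+\omega d)}$. From
$\hat\eta=(i\omega)^\beta\hat w$ and~\eqref{eq:ZF},
\begin{align*}
  &\pi\Big(\int\eta(t)^\top u(t-d)\,dt+\EE(\eta)\Big)
  =\int_0^\infty\omega^\beta\big[\Re(\hat w^*z\hat u)
   +\omega\sin\phi\,\norm{\hat w}^2\big]d\omega\\
  &\qquad\ge\int_0^\infty\omega^\beta\big[R\norm{\hat u}^2
   -|M-z|\,\norm{\hat u}\,\norm{\hat w}
   +\omega\sin\phi\,\norm{\hat w}^2\big]d\omega .
\end{align*}
The last integrand is nonnegative by Lemma~\ref{le:scalar} with
$a=\omega d$. This proves~\eqref{eq:agent-ineq} under the extra
assumptions, which we now remove.

Let $\eta$ be smooth with integral $\eta_0$. Take a smooth probability
density $\varphi$ supported in $[1,2]$, and put
$\eta_L(t)=\eta(t)-\eta_0\varphi(t/L)/L$. This function has zero
integral. The subtracted term has energy $O(L^{\beta-2})$, so
$\EE(\eta_L)\to\EE(\eta)$ as $L\to\infty$. The response to
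$I^\beta\eta_L$ equals $u$ before time $L$. The input is bounded uniformly
in $L$ and is $O(L^{\beta-1})$ after time $L/2$.
By~\eqref{eq:contraction}, the response tends to zero uniformly on
$[L-d,2L]$. Hence~\eqref{eq:agent-ineq} passes to the limit.

For general $\eta$, mollify. This does not increase $\EE$, and the inputs
and responses converge locally uniformly. Finally, for general $\Phi$, use
its Moreau envelopes and Proposition~\ref{pr:brezis}. \qed
\end{proof}

We now return to the network. Fix a primal-dual optimizer and a solution,
and let $u=x-x^*$ and $v=\lm-\lm^*$. The function
\[
  \Phi_k(u_k)=f_k(x_k^*)-f_k(x_k^*+u_k)+\sum_l\lm_l^*A_{lk}u_k
  -\frac{\mu_k}2\norm{u_k}^2
\]
is convex, and $\Phi_k\ge\Phi_k(0)=0$ by (A1) and~\eqref{eq:kkt}. The
dynamics becomes
\begin{subequations}\label{eq:err}
\begin{gather}
  \eps_k\dot u_k+\mu_ku_k+\partial\Phi_k(u_k)\ni
  w_k(t):=-\sum_lA_{lk}^\top v_l(t-\tb_{lk}),\label{eq:err-u}\\
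  \frac{\dot v_l}{\kappa_l}
  =\sum_kA_{lk}\int u_k(t-\tf_{lk}-a)\,H_k(da)-\sigma_l+\rho_l .
  \label{eq:err-v}
\end{gather}
\end{subequations}
Here the projection contributes the term $\rho_l\ge0$, which vanishes
unless $\lm_l=0$. Note also that $\sigma_lv_l=\sigma_l\lm_l\ge0$.

\begin{lemma}\longthmtitle{Increments of the
multipliers}\label{le:increments}
Let $\gamma<\theta/\sin\theta$. For each solution there is $C$ such that,
for all $a\ge0$,
\[
  \int_0^\infty\norm{\lm(t+a)-\lm(t)}^2dt\le Ca^{1+\beta},\qquad
  \sup_{t\ge0}\norm{\lm(t+a)-\lm(t)}\le Ca^{\beta/2}.
\]
\end{lemma}
\begin{proof}
In this proof, redefine $v$ for negative times by
$v(t)=\max\{0,1+t\}\,v(0)$. Then $v$ is locally Lipschitz, starts at rest,
and satisfies $v\ge-\lm^*$ and $\sigma_lv_l\ge0$ everywhere. Let
$\tilde u_k$ be the response to the corresponding input $w_k$. For
$t\ge\bar T$ this input is unchanged. By~\eqref{eq:contraction},
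$u_k-\tilde u_k$ decays exponentially. Put $\rho=0$ for negative times.
Then, for almost every $t\ge-1$,
\begin{equation}\label{eq:link}
  \frac{\dot v_l}{\kappa_l}
  =\sum_kA_{lk}\int\tilde u_k(t-\tf_{lk}-a)\,H_k(da)-\sigma_l+\rho_l+e_l,
\end{equation}
where $e$ is bounded and decays exponentially. We set $e=0$ for $t<-1$.

Fix $\bar t>0$, and let $\eta$ equal $D^\beta v$ up to time $\bar t$ and
vanish afterwards. Multiply~\eqref{eq:link} by $\eta_l$, integrate, and
sum over $l$. By Lemma~\ref{le:energy}, the left side gives the finite
number $E=\sum_l\EE(\eta_l)/\kappa_l$. We estimate the terms on the right.

If $\rho_l(t)>0$, then $v_l$ attains its minimum at $t$, so
$\eta_l(t)\le0$ by~\eqref{eq:marchaud}. Also,
$\sigma_l\int\eta_l\,dt=I^{1-\beta}(\sigma_lv_l)(\bar t)\ge0$. Thus
$-\sigma_l+\rho_l$ makes a nonpositive contribution.

Since $e$ is integrable and square integrable,
$\int|\omega|^{\beta-1}\norm{\hat e}^2d\omega$ is finite. By the
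Cauchy--Schwarz inequality, $e$ contributes at most $C\sqrt E$, with $C$
independent of $\bar t$.

For the remaining term, put
$\zeta_k(t)=-\sum_lA_{lk}^\top\eta_l(t-\tb_{lk})$ and let $\bar u_k$ be
the response to $I^\beta\zeta_k$. This input equals $w_k$ up to time
$\bar t$, so $\bar u_k=\tilde u_k$ up to that time. We may therefore
replace $\tilde u_k$ by $\bar u_k$. Shifting time by $\tb_{lk}$ in each
summand and using (A2), the contribution equals
\[
  -\sum_k\iint\zeta_k(t)^\top\bar u_k(t-d_k-a)\,dt\,H_k(da)
  \le\frac{\sin\theta}\theta\sum_k\frac{T_k}{\mu_k}\EE(\zeta_k)
  \le\frac{\sin\theta}\theta\,\gamma E .
\]
The first inequality is Lemma~\ref{le:agent}, which applies to every agent
with the same $\beta$ by (A3). The second is~\eqref{eq:gain} with
$\xi=\hat\eta(\omega)$.

Altogether, $(1-\gamma\sin\theta/\theta)E\le C\sqrt E$. Hence $\EE(\eta)$
is bounded independently of $\bar t$.

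The continuous function $I^\beta\eta(\cdot+a)-I^\beta\eta$ equals
$\lm(\cdot+a)-\lm$ on $[0,\bar t-a]$. Its Fourier transform is
$(e^{i\omega a}-1)(i\omega)^{-\beta}\hat\eta$. The first estimate follows
from Plancherel's theorem and $|e^{i\omega a}-1|^2\le4|\omega a|^{1+\beta}$.
The second follows from Fourier inversion, the Cauchy--Schwarz inequality,
and $\int|e^{i\omega a}-1|^2|\omega|^{-1-\beta}d\omega=Ca^\beta$. In both
cases we let $\bar t\to\infty$. \qed
\end{proof}

The lemma does not yet bound the multipliers. Boundedness and convergence
come from the distance function used in~\cite{AHU,CMC}, corrected for the
signals in transit.

\begin{theorem}\longthmtitle{Global convergence below the Nyquist
limit}\label{th:main}
Assume (A1)--(A3) and
\[
  \gamma<\frac{\theta}{\sin\theta}.
\]
Then, from every initial history, the solution of~\eqref{eq:dyn} converges
to a primal-dual optimizer of~\eqref{eq:problem}.
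\end{theorem}
\begin{proof}
For any primal-dual optimizer, define
\begin{align*}
  V(t)&=\frac12\sum_k\eps_k\norm{u_k(t)}^2
   +\frac12\sum_l\frac{v_l(t)^2}{\kappa_l},\\
  W(t)&=\sum_{l,k}\int\!\!\int_t^{t+\tf_{lk}+a}
   v_l(r)\,A_{lk}u_k(r-\tf_{lk}-a)\,dr\,H_k(da).
\end{align*}
Let $\mu=\min_k\mu_k$. We use~\eqref{eq:err}, the monotonicity of
$\partial\Phi_k$, and $\rho_lv_l\le0$. For almost every $t\ge\bar T$,
\begin{align*}
  \dot V+\dot W\le{}&-\mu\norm u^2-\sigma^\top\lm\\
  &+\sum_{l,k}\int\big[\lm_l(t+\tf_{lk}+a)-\lm_l(t-\tb_{lk})\big]
   A_{lk}u_k(t)\,H_k(da).
\end{align*}
By Young's inequality and Lemma~\ref{le:increments}, there is an
integrable function $j\ge0$ such that
\begin{equation}\label{eq:fejer}
  \dot V+\dot W\le-\tfrac\mu2\norm u^2-\sigma^\top\lm+j(t).
\end{equation}

We first show that $U(t)=\int_0^t\norm u^2$ is bounded. The second
estimate of Lemma~\ref{le:increments} gives
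\begin{equation}\label{eq:W}
  |W(t)|\le C(1+\norm{v(t)})\sqrt{U(t)-U(t-\bar T)} .
\end{equation}
Integrate~\eqref{eq:fejer} and apply Young's inequality to~\eqref{eq:W}.
For some $C_1>1$ and all $t\ge\bar T$,
\begin{equation}\label{eq:VU}
  V(t)+U(t)\le C_1+C_1\big(U(t)-U(t-\bar T)\big).
\end{equation}
Consequently $U(t)-C_1\le(1-1/C_1)(U(t+\bar T)-C_1)$ for $t\ge0$.
Iterating,
\[
  U(t)-C_1\le(1-1/C_1)^p\,\big(U(t+p\bar T)-C_1\big),\qquad p=1,2,\dots
\]
By Lemma~\ref{le:increments} and~\eqref{eq:contraction}, both $v$ and $u$
are $O(t^{\beta/2})$. So $U$ grows at most polynomially, and letting
$p\to\infty$ gives $U\le C_1$.

It follows from~\eqref{eq:VU} that $v$ is bounded, and from~\eqref{eq:W}
that $W\to0$. By~\eqref{eq:fejer}, the function $V+W+\int_t^\infty j$ is
nonincreasing. Hence $V$ has a limit and $\sigma^\top\lm$ is integrable.
This holds for every choice of the optimizer.

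Since $v$ is bounded, so are $w$, $u$, and $\dot\lm$. If $\eps_k=0$, then
$u_k$ is Lipschitz on $[\bar T,\infty)$. If $\eps_k>0$, the derivative of
$\norm{u_k}$ is bounded above, by~\eqref{eq:contraction}. In both cases
square integrability implies $u_k\to0$. Thus $x(t)\to x^*$.

Choose $t_p\to\infty$ with $\lm(t_p)\to\bar\lm\ge0$. The functions
$\lm(t_p+\cdot)$ are uniformly Lipschitz. By the first estimate of
Lemma~\ref{le:increments}, each of their locally uniform limits is
constant. So they converge locally uniformly to $\bar\lm$, and the
integrability of $\sigma^\top\lm$ gives $\sigma^\top\bar\lm=0$.

Let $\bar x_k$ maximize $f_k(x_k)-\sum_l\bar\lm_lA_{lk}x_k$. It is a
constant solution of~\eqref{eq:dyn-x} when $\lm\equiv\bar\lm$.
Apply~\eqref{eq:contraction} to $x_k$ and $\bar x_k$, integrate over
$[t_p,t_p+1]$, and let $p\to\infty$. The result is $\bar x_k=x_k^*$, so
$(x^*,\bar\lm)$ satisfies~\eqref{eq:kkt}. For this optimizer,
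$V(t_p)\to0$. Since $V$ has a limit, $\lm(t)\to\bar\lm$. \qed
\end{proof}

\begin{corollary}\longthmtitle{Exact margin for a given
network}\label{co:exact}
Fix a matrix $A$ with nonnegative entries, a common bound $T_k=T$, and
parameters $\kappa_l,\eps_k,\mu_k$ satisfying (A3). The following are
equivalent.
\begin{enumerate}
\item For all objectives and right-hand sides satisfying (A1), and all
  delays and filters satisfying (A2), every solution of~\eqref{eq:dyn}
  converges to a primal-dual optimizer.
\item $\gamma_0<\theta/\sin\theta$.
\end{enumerate}
The same holds for an arbitrary matrix $A$ if the delays are required not
to depend on $l$.
\end{corollary}
\begin{proof}
In both cases $\gamma=\gamma_0$. Theorem~\ref{th:main} gives one
implication and Example~\ref{ex:limit} gives the other. \qed
\end{proof}

For the unit gains of~\cite{CMC} and $\mu$-strongly concave objectives,
the condition of Corollary~\ref{co:exact} reads
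\[
  \norm A^2\,T<\mu\,\frac{\theta}{\sin\theta},\qquad
  \text{where }\theta\tan\theta=\mu T .
\]
For $A\ne0$, the admissible delay tends to zero with $\mu$. Strict
concavity, which suffices without delay, therefore guarantees no positive
margin.

\begin{remark}\longthmtitle{A decentralized rule for congestion control}
{\rm Let $A$ be a routing matrix with entries $0$ and $1$, and let route
$k$ use $m_k$ links. Choose nominal rates $r_k>0$. By the Cauchy--Schwarz
inequality, $\gamma<\theta/\sin\theta$ holds if
\[
  \kappa_l\sum_kA_{lk}r_k\le1\quad\text{for each link},\qquad
  \frac{m_kT_k}{\mu_kr_k}<\frac\theta{\sin\theta}
  \quad\text{for each agent}.
\]
These conditions and (A3) use only local information. For $\theta=\pi/2$
they have the form of the linear stability conditions of~\cite{PWDL}, with
the same constant $\pi/2$. The difference is that $1/\mu_k$ must bound the
slope of the demand function everywhere, and not only at
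equilibrium.\hfill$\bullet$}
\end{remark}

\begin{remark}\longthmtitle{Mean delays suffice for the dual dynamics}
{\rm When all $\eps_k=0$, Lemma~\ref{le:agent} applies with every $T>0$.
Its constant can then be taken as $2d/(\pi\mu)$, which is linear in $d$.
Theorem~\ref{th:main} therefore remains valid for compactly supported
filters that only satisfy $d_k+\int a\,H_k(da)\le T_k$. The proof is
unchanged, with $\bar T$ a bound on all total delays.\hfill$\bullet$}
\end{remark}

\begin{remark}\longthmtitle{The tuning rule cannot be omitted}
{\rm Without (A3), no positive bound on $\gamma$ guarantees convergence.
Fix $g>0$ and take one constraint $x_1+x_2\le b$, with $\kappa=1$, a
positive optimal multiplier, and quadratic objectives of curvatures
$\mu_1,\mu_2$. Let agent~1 have no delay, $\eps_1=1/(g^2+\pi^2)$, and
$\mu_1=g\eps_1$. Let agent~2 have delay $1$, $\eps_2=0$, and $\mu_2=1/g$.
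The characteristic function $z+1/(\mu_1+\eps_1z)+ge^{-z}$ vanishes at
$z=i\pi$, so there are nonconstant periodic solutions. Yet
$\gamma=g+T_1/\mu_1$, where $g$ and then $T_1$ can be taken arbitrarily
small.\hfill$\bullet$}
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have found the global delay margin of the projected primal-dual
dynamics for strongly concave programs with affine constraints, under
constant round-trip delays and matched time constants. It equals the
margin of a scalar linear equation. Within this class, nonlinear
objectives, switching constraints, and heterogeneous delays do not lower
it, and each solution converges to a single optimizer. The analysis does
not cover nonlinear constraints or time-varying delays, and it gives no
rate of convergence. It also leaves open when the global curvature bound
can be replaced by the curvature at the optimizer.

\begin{thebibliography}{99}
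\small

\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, H.~Uzawa, \emph{Studies in Linear
and Non-Linear Programming}, Stanford University Press, 1958.

\bibitem{Kose} T.~Kose, Solutions of saddle value problems by differential
equations, \emph{Econometrica} 24 (1956).

\bibitem{FP} D.~Feijer, F.~Paganini, Stability of primal-dual gradient
dynamics and applications to network optimization, \emph{Automatica} 46
(2010).

\bibitem{CMC} A.~Cherukuri, E.~Mallada, J.~Cort\'es, Asymptotic
convergence of constrained primal-dual dynamics, \emph{Systems Control
Lett.} 87 (2016), arXiv:1510.02150.

\bibitem{CMLC} A.~Cherukuri, E.~Mallada, S.~Low, J.~Cort\'es, The role of
convexity in saddle-point dynamics: Lyapunov function and robustness,
\emph{IEEE Trans. Automat. Control} 63 (2018).

\bibitem{JT} R.~Johari, D.~K.~H. Tan, End-to-end congestion control for
the Internet: delays and stability, \emph{IEEE/ACM Trans. Networking} 9
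(2001).

\bibitem{Mas} L.~Massouli\'e, Stability of distributed congestion control
with heterogeneous feedback delays, \emph{IEEE Trans. Automat. Control} 47
(2002).

\bibitem{Vin} G.~Vinnicombe, On the stability of end-to-end congestion
control for the Internet, Tech. Rep. CUED/F-INFENG/TR.398, University of
Cambridge, 2000.

\bibitem{PWDL} F.~Paganini, Z.~Wang, J.~C. Doyle, S.~H. Low, Congestion
control for high performance, stability, and fairness in general networks,
\emph{IEEE/ACM Trans. Networking} 13 (2005).

\bibitem{Tian} Y.-P. Tian, Stability analysis and design of the
second-order congestion control for networks with heterogeneous delays,
\emph{IEEE/ACM Trans. Networking} 13 (2005).

\bibitem{FAW} X.~Fan, M.~Arcak, J.~T. Wen, Robustness of network flow
control against disturbances and time-delay, \emph{Systems Control Lett.}
53 (2004).

\bibitem{YDS} L.~Ying, G.~E. Dullerud, R.~Srikant, Global stability of
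Internet congestion controllers with heterogeneous delays, \emph{IEEE/ACM
Trans. Networking} 14 (2006).

\bibitem{PJ} A.~Papachristodoulou, A.~Jadbabaie, Delay robustness of
nonlinear Internet congestion control schemes, \emph{IEEE Trans. Automat.
Control} 55 (2010).

\bibitem{PL} M.~Peet, S.~Lall, Global stability analysis of a nonlinear
model of Internet congestion control with delay, \emph{IEEE Trans.
Automat. Control} 52 (2007).

\bibitem{HCIL} T.~Hatanaka, N.~Chopra, T.~Ishizaki, N.~Li, Passivity-based
distributed optimization with communication delays using PI consensus
algorithm, \emph{IEEE Trans. Automat. Control} 63 (2018).

\bibitem{LZSN} M.~Li, Y.~Zhou, X.~Shen, M.~Nagahara, A canonical structure
for constructing projected first-order algorithms with delayed feedback,
arXiv:2604.02762, 2026.

\bibitem{ZF} G.~Zames, P.~L. Falb, Stability conditions for systems with
monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6
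(1968).

\bibitem{SK} M.~G. Safonov, V.~V. Kulkarni, Zames--Falb multipliers for
MIMO nonlinearities, \emph{Internat. J. Robust Nonlinear Control} 10
(2000).

\bibitem{Brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}, North-Holland,
1973.

\bibitem{SKM} S.~G. Samko, A.~A. Kilbas, O.~I. Marichev, \emph{Fractional
Integrals and Derivatives}, Gordon and Breach, 1993.

\bibitem{LL} S.~H. Low, D.~E. Lapsley, Optimization flow control, I: basic
algorithm and convergence, \emph{IEEE/ACM Trans. Networking} 7 (1999).

\end{thebibliography}

\end{document}
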